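# Orthants and tensor splines by two-layer networks: entropy bounds in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how many neurons a two-layer network needs to approximate an orthant or a tensor spline on a cube of large dimension $d$. The main tool is a lower bound that holds for every tensor product function, for arbitrary activation functions and for unrestricted weights. It shows that a tensor power is either an exponential, or requires exponentially many neurons for any nontrivial relative accuracy. For orthants, the logarithm of the number of neurons is governed by an explicit entropy. For an orthant with equal thresholds and fixed volume, the number of halfspaces has the exact order $d^m$, where $m$ is a Poisson quantile of the accuracy. For tensor B-splines we find the base of the exponential growth, with the sharp constant in the limit of fine meshes.

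**Mathematics Subject Classification** 41A30 · 41A63 · 41A25 · 41A15 · 68T07

## 1 Introduction

We study the approximation in $L^2(\Omega)$, where $\Omega=[0,1]^d$ and $d\ge2$, of real tensor products

$$F(x)=\phi_1(x_1)\cdots\phi_d(x_d),\qquad \|\phi_j\|_{L^2(0,1)}=1, \tag{1}$$

by two-layer networks with the $\mathrm{ReLU}^k$ activation function,

$$f_n(x)=\sum_{i=1}^n a_i\,(b_i\cdot x+c_i)_+^k,\qquad a_i,c_i\in\mathbb R,\quad b_i\in\mathbb R^d. \tag{2}$$

For $k=0$ the neurons are indicator functions of halfspaces. Li, Lu, Mathé and Pereverzev [8] showed that the networks (2) recover functions from Barron spaces, together with their derivatives, from noisy data. They close by pointing out that tensor splines are built from orthants while networks are built from halfspaces, and they pose the problem of approximating the former by the latter. We treat this problem for large $d$, the regime in which networks are expected to replace splines.

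Our lower bounds apply to the larger set $\mathcal R_n$ of all sums $\sum_{i=1}^nG_i(b_i\cdot x)$ of $n$ square integrable ridge functions. Thus each neuron may have its own activation function, and no weight is restricted. Let $E_n(F)$ be the $L^2(\Omega)$-distance from $F$ to $\mathcal R_n$. Since $\|F\|=1$, this is a relative error. For $0<\varepsilon<1$ let $n_\varepsilon(F)$ be the smallest $n\ge1$ with $E_n(F)\le\varepsilon$. The corresponding quantities for the networks (2) are $E_n^k(F)$ and $n^k_\varepsilon(F)\ge n_\varepsilon(F)$.

If all factors in (1) are exponentials, then $F$ is a ridge function. We therefore introduce

$$\rho(\phi):=\inf_{a,c\in\mathbb R}\|\phi-ce^{ax}\|,\qquad H(\tau):=\sum_{j=1}^d\tau_j\log\frac e{\tau_j},\quad \tau\in[0,1]^d. \tag{3}$$

The results are as follows.

1. *Every tensor product* satisfies $\log n_\varepsilon(F)\ge cH(\tau)-C_\varepsilon\log d$, where $\tau_j=\rho(\phi_j)^2$ and $c>0$ is an absolute constant (Theorem 5). In particular, exponentials are the only tensor powers on which two-layer networks escape the curse of dimensionality. The same holds for derivative approximation (Corollary 6).
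2. *For the orthant* $\{x:\ x_j\ge t_j\text{ for all }j\}$, the quantity $\log n_\varepsilon$ has the order $H(t)$, up to $O(\log d)$. For small thresholds the leading constant is $1$, and for halfspaces it lies between $1$ and $2$ (Theorem 10). If $t_j=\lambda/d$, then $n_\varepsilon$ and $n_\varepsilon^k$ both have the exact order $d^m$ with an explicit integer $m$ (Theorem 11).
3. *A single tensor B-spline* of small mesh size $h$, centred at $(x_0,\dots,x_0)$ with $x_0\le1/2$, needs $\big((1+o(1))\,x_0e^{S}/h\big)^d$ ridge functions, and this number suffices. Here $S$ is the Fourier entropy of the univariate spline (Theorem 12).

In fixed dimension, lower bounds for sums of ridge functions go back to Oskolkov [12] and Maiorov [10]. For growing dimension, Eldan and Shamir [6] proved an exponential bound with unrestricted weights, for a specially constructed radial function and measure. The closest earlier result known to us is its extension by Venturi, Jelassi, Ozuch and Bruna [14] to rapidly oscillating products under heavy-tailed product measures. The bounds of Daniely [5] on a product of spheres, and of Safran, Reichman and Valiant [13] for the maximum on the cube, restrict the size of the weights. Lin, Tegmark and Rolnick [9] showed that exponentially many neurons are needed to reproduce the monomial $x_1\cdots x_d$ as a Taylor polynomial. Depth separation under product distributions is also the subject of the recent preprint [15], and we claim no priority for a separation as such. To our knowledge, neither a bound covering all tensor products nor matching high-dimensional bounds for orthants and B-splines have been given before.

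The method builds on several known ideas. Ranks of matrices of partial derivatives are a classical source of lower bounds, see Nisan and Wigderson [11]. The low rank of averaged derivatives of a network is used in [7]. The difficulty here is that a fixed loss of norm in each coordinate would destroy such a rank bound as $d\to\infty$. We avoid this loss by adapting the local filtering and the counting of singular values from entanglement concentration [2].

Section 2 contains the rank argument, and Sect. 3 applies it to general products. Orthants and B-splines are treated in Sect. 4, and Sect. 5 gives examples.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. Functions on an interval are extended by zero, and $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi x}\,dx$.

## 2 Rank bounds for two-layer networks

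We shall map functions to matrices in such a way that errors do not increase, networks have small rank, and the product (1) keeps its full norm.

### 2.1 Tests and the rank of ridge functions

**Definition 1** (Test) A *test of order $r$* is a linear map $T$ from $L^2(0,1)$ to finite real matrices which satisfies $\|Tf\|_{\rm HS}\le\|f\|$ and has the form

$$(Tf)_{\alpha\beta}=\langle f,\,A_\alpha(-\partial)B_\beta(-\partial)\psi\rangle .$$

Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, $\psi\in H_0^{2r}(0,1)$, and $A_\alpha,B_\beta$ are real polynomials of degree at most $r$. The test is *simple for $\phi$* if $r=1$, the indices range over $\{0,1\}$, the polynomial $A_0$ is constant, and $T\phi=\operatorname{diag}(u,v)$ is diagonal.

Given tests $T_j$ of order $r$, functions $\chi_j\in L^2(0,1)$ and a set $J\subset\{1,\dots,d\}$, put

$$U_J:=\bigotimes_{j\in J}T_j\otimes\bigotimes_{j\notin J}\langle\cdot,\chi_j\rangle .$$

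This operator maps $L^2(\Omega)$ to matrices with rows $\alpha=(\alpha_j)_{j\in J}$ and columns $\beta=(\beta_j)_{j\in J}$.

**Lemma 1** *For $g\in\mathcal R_n$ the matrix $U_Jg$ has rank at most $n(rd+1)$. If the tests are simple, then its rows with $\sum_j\alpha_j\le m$ form a matrix of rank at most $n(m+1)$.*

*Proof* It suffices to consider $g(x)=G(b\cdot x)$. Such a function is an $L^2(\Omega)$-limit of smooth ridge functions, and an upper bound on the rank persists in the limit. So we may assume that $G$ is smooth. Define

$$\mathbf A_\alpha(z)=\prod_{j\in J}A_{j,\alpha_j}(b_jz),\qquad \mathbf B_\beta(z)=\prod_{j\in J}B_{j,\beta_j}(b_jz),$$

and let $\mathcal L$ be the linear functional on univariate polynomials given by

$$\mathcal L(z^l)=\int_\Omega G^{(l)}(b\cdot x)\prod_{j\in J}\psi_j(x_j)\prod_{j\notin J}\chi_j(x_j)\,dx .$$

Integration by parts in the variables $x_j$, $j\in J$, gives $(U_Jg)_{\alpha\beta}=\mathcal L(\mathbf A_\alpha\mathbf B_\beta)$. Hence row $\alpha$ is the image of $\mathbf A_\alpha$ under a fixed linear map. This polynomial has degree at most $rd$, and at most $\sum_j\alpha_j$ for simple tests. Both assertions follow. □

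Let $s_{j,i}$ be the singular values of $T_j\phi_j$, and let $p_j=\sum_is_{j,i}^2\le1$. Independently for each $j$, select the index $i$ with probability $s_{j,i}^2$, and select no index with probability $1-p_j$. Put

$$Z_j=\begin{cases}\log(p_j/s_{j,i}^2)&\text{if $i$ is selected},\\ 0&\text{if no index is selected},\end{cases}\qquad Z=\sum_{j=1}^dZ_j. \tag{4}$$

Note that $Z_j\ge0$. For simple tests we label $s_{j,0}=|u_j|$ and $s_{j,1}=|v_j|$. In that case $M_j$ denotes the indicator that the index $1$ is selected, and $M=\sum_jM_j$.

**Proposition 2** *For tests of order $r$, all $n\ge1$ and all $z\in\mathbb R$,*

$$E_n(F)^2\ge\mathbb P(Z\ge z)-n(rd+1)e^{-z}. \tag{5}$$

*If each $T_j$ is simple for $\phi_j$, then for every integer $m\ge0$ also*

$$E_n(F)^2\ge\mathbb P(Z\ge z,\ M\le m)-n(m+1)e^{-z}. \tag{6}$$

*Proof* The operator $N_j=I-T_j^*T_j$ is positive semidefinite, and $\langle\phi_j,N_j\phi_j\rangle=1-p_j$. Choose $\chi_j=N_j\phi_j/\sqrt{1-p_j}$, or $\chi_j=0$ if $p_j=1$. The Cauchy–Schwarz inequality for $N_j$ gives

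$$\|T_jf\|_{\rm HS}^2+\langle f,\chi_j\rangle^2\le\|f\|^2,\qquad\text{and}\qquad\langle\phi_j,\chi_j\rangle=\sqrt{1-p_j}.$$

A tensor product of Hilbert space contractions is a contraction. Therefore every $g\in\mathcal R_n$ satisfies

$$\|F-g\|^2\ge\sum_J\|U_JF-U_Jg\|_{\rm HS}^2 .$$

Let $\mathcal J$ be the random set of coordinates in which an index is selected, and let $\pi_J=\mathbb P(\mathcal J=J)$. We have

$$U_JF=\prod_{j\notin J}\sqrt{1-p_j}\ \bigotimes_{j\in J}T_j\phi_j .$$

The squared singular values of this matrix are the probabilities of the individual outcomes with $\mathcal J=J$. By (4), such an outcome has probability $\pi_Je^{-Z}$.

By Lemma 1 and the Eckart–Young theorem, $\|U_JF-U_Jg\|^2_{\rm HS}$ is at least the sum of these probabilities with the $n(rd+1)$ largest removed. Keeping only outcomes with $Z\ge z$, we obtain

$$\|U_JF-U_Jg\|_{\rm HS}^2\ge\mathbb P(\mathcal J=J,\ Z\ge z)-n(rd+1)\pi_Je^{-z}.$$

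Summation over $J$ proves (5). For simple tests the matrix $U_JF$ is diagonal. The same argument, restricted to the rows with $\sum_j\alpha_j\le m$, proves (6). □

### 2.2 Construction of tests

Simple tests arise as follows. Let $\psi\in H_0^2(0,1)$, let $D$ be a first order differential operator with constant real coefficients, and put $\ell_i=\langle\phi,D^i\psi\rangle$. Assume that $\ell_0\ne0$. For $\theta>0$ define

$$\tilde D=D-\frac{\ell_1}{\ell_0},\qquad N^2=\theta^4\|\psi\|^2+2\theta^2\|\tilde D\psi\|^2+\|\tilde D^2\psi\|^2 .$$

Then $(Tf)_{\alpha\beta}=N^{-1}\theta^{2-\alpha-\beta}\langle f,\tilde D^{\alpha+\beta}\psi\rangle$ is a simple test for $\phi$, with

$$u=\frac{\theta^2\ell_0}N,\qquad v=\frac{\ell_0\ell_2-\ell_1^2}{N\ell_0}. \tag{7}$$

We may decrease $|v|$ at will by multiplying the second row by a factor in $[0,1]$.

We also need some facts about exponentials. Let $e_a=e^{ax}/\|e^{ax}\|$. These functions tend weakly to zero as $|a|\to\infty$, so the infimum in (3) is attained. For $s\ge1$ we equip $H_0^2(0,1)$ with the norm

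$$\|\psi\|_s^2=\|\psi\|^2+s^{-2}\|\psi'\|^2+s^{-4}\|\psi''\|^2 .$$

Suppose that $s\asymp1+|a|$. Put $D_a=(\partial+a)/s$ and $y=s(x-x_a)$, where $x_a\in\{0,1\}$ maximizes $e_a$. Then the following holds.

**(E1)** On $H_0^1$ we have $\|(\partial+a)\psi\|^2=\|\psi'\|^2+a^2\|\psi\|^2$. Applying this twice, together with the Poincaré inequality, gives $\|D_a^2\psi\|\asymp\|\psi\|_s$ on $H_0^2$. Hence $D_a^2H_0^2$ is closed, and it equals $\{e_a,ye_a\}^\perp$.

**(E2)** For $\psi\in H_0^1$, integration by parts gives $\langle e_a,D_a\psi\rangle=0$ and $\langle ye_a,D_a\psi\rangle=-\langle e_a,\psi\rangle$.

**(E3)** We have $e_a\le C\sqrt s\,e^{-c|y|}$ on $[0,1]$, and $e_a\ge c\sqrt s$ where $|y|\le1$. A rescaled bump function on the latter interval gives $\psi_a\in H_0^2$ with $\|\psi_a\|_s=1$ and $\langle e_a,\psi_a\rangle\ge c$.

The next lemma shows that a $2\times2$ test detects the distance from the exponentials, uniformly over $L^2(0,1)$.

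**Lemma 3** *Let $\|\phi\|=1$ and $\rho=\rho(\phi)>0$.*

*(a) There is a simple test for $\phi$ with $u^2\ge ec_1$ and $v^2=c_1\rho^2$, where $c_1>0$ is absolute.*

*(b) For each $0<\eta<1$ there is $c_\eta>0$ with the following property. If $\rho\le c_\eta$, then there is a simple test for $\phi$ with $u^2\ge c_\eta$ and $v^2=(1-\eta)\rho^2$.*

*Proof* (a) For $s\ge1$ let $D=\partial/s$. We regard $\ell_i(\psi)=\langle\phi,D^i\psi\rangle$, $i=0,1,2$, as functionals on $(H_0^2,\|\cdot\|_s)$. Their norms are at most $1$.

*Step 1: choice of the scale.* Divide $(0,1)$ into $\lceil s\rceil$ equal intervals. On each interval $I$, subtract from $\phi$ a combination of two fixed, rescaled bump functions so that the moments of order $0$ and $1$ vanish. The remainder is $D^2$ applied to a function in $H_0^2(I)$. By scaling, this gives $\phi=w_0+D^2w_2$ with $\|w_0\|_s,\|w_2\|_s\le C$. Taking the inner product with $\phi$ yields

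$$\|\ell_0\|+\|\ell_2\|\ge2c_0$$

for an absolute $0<c_0<1$.

The norm $\|\ell_0\|$ depends continuously on $s$ and tends to $1$ as $s\to\infty$. Fix the smallest $s\ge1$ for which $\|\ell_0\|\ge c_0$. Then

$$s=1\qquad\text{or}\qquad\|\ell_2\|\ge c_0. \tag{8}$$

Choose $\psi_0$ with $\|\psi_0\|_s=1$ and $\ell_0(\psi_0)\ge c_0$.

*Step 2: the determinant controls $\rho$.* Consider the quadratic form $Q=\ell_0\ell_2-\ell_1^2$, and let $q$ be the supremum of $|Q|$ on the unit ball. We claim that $\rho\le Cq$. Since $\rho\le1$, we may assume that $q$ is below a small absolute constant.

Put $\mu=\ell_1(\psi_0)/\ell_0(\psi_0)$, so that $|\mu|\le1/c_0$, and let $\tilde\ell_i(\psi)=\langle\phi,(D-\mu)^i\psi\rangle$. Then $Q=\ell_0\tilde\ell_2-\tilde\ell_1^{\,2}$ and $\tilde\ell_1(\psi_0)=0$. In particular $|\tilde\ell_2(\psi_0)|\le q/c_0$. Polarization gives

$$|\ell_0(\psi_0)\tilde\ell_2(\psi)+\tilde\ell_2(\psi_0)\ell_0(\psi)|\le2q\qquad\text{for }\|\psi\|_s\le1 .$$

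Together with $\tilde\ell_1^{\,2}=\ell_0\tilde\ell_2-Q$, this shows that

$$\|\tilde\ell_2\|\le Cq,\qquad\|\tilde\ell_1\|\le C\sqrt q. \tag{9}$$

Since $\ell_2=\tilde\ell_2+2\mu\tilde\ell_1+\mu^2\ell_0$, it follows from (8) and (9) that $s=1$ or $|\mu|\ge c$. In both cases the number $a=-\mu s$ satisfies $s\asymp1+|a|$, and $D-\mu=D_a$.

By (E1) there is an orthogonal decomposition

$$\phi=(\kappa_0+\kappa_1y)e_a+w,\qquad w=D_a^2\psi,\quad\|\psi\|_s\le C\|w\| .$$

Then $\|w\|^2=\tilde\ell_2(\psi)$, and so $\|w\|\le Cq$. By (E2) we have $\tilde\ell_1(\psi_a)=-\kappa_1\langle e_a,\psi_a\rangle+O(q)$, which implies $|\kappa_1|\le C\sqrt q$. As $\|ye_a\|\le C$, it follows that $|\kappa_0|\ge1/2$. Taylor's formula and the decay in (E3) now give

$$\rho\le\|\phi-\kappa_0e^{\kappa_1y/\kappa_0}e_a\|\le\|w\|+C\kappa_1^2\le Cq .$$

*Step 3: choice of the test.* Take $\psi_1$ in the unit ball with $|Q(\psi_1)|\ge q/2$ and $\ell_0(\psi_1)\ge0$. The quadratic polynomial $P(\nu)=Q(\psi_1+\nu\psi_0)$ satisfies $P(0)=3P(1)-3P(2)+P(3)$. Hence, for some $\nu\in\{1,2,3\}$, the function $\psi=\psi_1+\nu\psi_0$ obeys

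$$|Q(\psi)|\ge q/14,\qquad c_0\le\ell_0(\psi)\le4,\qquad\|\psi\|_s\le4 .$$

With $\theta=1$ in (7) we get $N\le C$, $|u|\ge c$ and $|v|\ge c\rho$. Decreasing $|v|$ proves (a).

(b) Write $\phi=\kappa e_a+\rho\chi$, where $\kappa e_a$ is a closest exponential. Then $\kappa^2=1-\rho^2$ and $\|\chi\|=1$. Take $s=1+|a|$. Optimality in both parameters gives $\chi\perp e_a$ and $\chi\perp ye_a$. By (E1) we have $\chi=D_a^2\psi_1$ with $\|\psi_1\|_s\le C$.

Let $\theta$ be small and assume that $\rho\le\theta^2$. Choose the sign in $\psi=\psi_1\pm\theta\psi_a$ so that $|\langle e_a,\psi\rangle|\ge c\theta$. For $D=D_a$ we obtain from (E2)

$$|\ell_0|\ge c\theta,\qquad\ell_1=\rho\langle\chi,D_a\psi\rangle=O(\rho),\qquad\ell_2=\rho\langle\chi,D_a^2\psi\rangle=\rho(1+O(\theta)).$$

Thus $\ell_1/\ell_0=O(\theta)$ and $N=1+O(\theta)$. Formula (7) gives $|u|\ge c\theta^3$ and $|v|=\rho(1+O(\theta))$. It remains to choose $\theta$ in terms of $\eta$ and to decrease $|v|$. □

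Larger tests give more for functions that are far from all exponentials. For a compactly supported function $\phi$ of bounded variation with $\|\phi\|=1$, define the *Fourier entropy*

$$S(\phi):=-\int_{\mathbb R}|\hat\phi(\xi)|^2\log|\hat\phi(\xi)|^2\,d\xi .$$

The integral converges absolutely, because $|\hat\phi(\xi)|\le C_\phi/(1+|\xi|)$.

**Lemma 4** *Let such a function $\phi$ be supported in $[a,1-a]$, where $a>0$. For every $S'<S(\phi)+\log a$ there is a test for which the variable $Z_j$ in (4), formed with $\phi_j=\phi$, has expectation larger than $S'$.*

*Proof* For $f\in L^2(0,1)$ consider the kernel $K_f(x,x')=a^{-1/2}f(x+x')$ on $[0,1-a]\times[0,a]$. The function $a^{-1}1_{[0,1-a]}*1_{[0,a]}$ is at most $1$, and it equals $1$ on $[a,1-a]$. Hence $\|K_f\|_{\rm HS}\le\|f\|$ and $\|K_\phi\|_{\rm HS}=1$.

Let $T_Lf$ be the matrix of $K_f$ with respect to real orthonormal bases $(\tau_\alpha)$ and $(\tilde\tau_\beta)$ of the trigonometric polynomials of degree at most $L$ on the two intervals. Its entries are $a^{-1/2}\langle f,\tau_\alpha*\tilde\tau_\beta\rangle$.

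The function $\omega(x)=\sin^{2L}(\pi x/(1-a))\,1_{[0,1-a]}(x)$ belongs to $H^{2L}(\mathbb R)$, and its Fourier coefficients of orders $-L,\dots,L$ are nonzero. By polynomial interpolation, $\tau_\alpha=A_\alpha(-\partial)\omega$ with a real polynomial $A_\alpha$ of degree at most $2L$. In the same way $\tilde\tau_\beta=B_\beta(-\partial)\tilde\omega$. Therefore $T_L$ is a test of order $2L$, with $\psi=a^{-1/2}\omega*\tilde\omega\in H_0^{4L}(0,1)$.

As $L\to\infty$, the singular values of $T_L\phi$ converge to the singular values $s_i$ of $K_\phi$, and $\|T_L\phi\|_{\rm HS}\to1$. Put $\vartheta(z)=-z\log z$. By Fatou's lemma, the lower limit of the expectations is at least $\sum_i\vartheta(s_i^2)$.

We estimate this sum by Berezin's argument [3]. Let $(w_i)$ be a real orthonormal eigenbasis of $K_\phi^*K_\phi$ in $L^2(0,a)$. The support condition and the identities of Plancherel and Parseval give

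$$s_i^2=\int a^{-1}|\hat\phi|^2|\hat w_i|^2,\qquad\int|\hat w_i|^2=1,\qquad\sum_i|\hat w_i(\xi)|^2=a .$$

Since $\vartheta$ is concave, Jensen's inequality yields

$$\sum_i\vartheta(s_i^2)\ge a\int\vartheta(|\hat\phi|^2/a)=S(\phi)+\log a .$$

A sufficiently large $L$ gives the required test. □

## 3 Lower bounds for tensor products

We record a concentration estimate that will be used several times. Separating the indices with $\tau_j<d^{-2}$ shows that

$$\sum_j\tau_j\log^2(e/\tau_j)\le C(1+H(\tau)\log d).$$

Let $X=\sum_jX_j$ have independent summands with $\mathbb EX_j^2\le C\tau_j\log^2(e/\tau_j)$. Chebyshev's inequality then gives, for all $\delta,\eta>0$,

$$\mathbb P\big(|X-\mathbb EX|>\eta H(\tau)+C_{\delta,\eta}\log d\big)\le\delta. \tag{10}$$

**Theorem 5** *Let $F$ be any product (1), and put $\tau_j=\rho(\phi_j)^2$. For $0<\varepsilon<1$,*

$$\log n_\varepsilon(F)\ge cH(\tau)-C_\varepsilon\log d .$$

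*Moreover, for each $\eta>0$ there is $\tau_\eta>0$ such that $\max_j\tau_j\le\tau_\eta$ implies*

$$\log n_\varepsilon(F)\ge(1-\eta)H(\tau)-C_{\varepsilon,\eta}\log d .$$

*Proof* Use the tests from Lemma 3(a), and the zero test when $\tau_j=0$. Then

$$Z\ge X:=\sum_{j:\,\tau_j>0}M_j\log(e/\tau_j),\qquad\mathbb EX=c_1H(\tau).$$

Let $\delta=(1-\varepsilon^2)/2$. By (10) we have $\mathbb P(Z\ge z)\ge1-\delta$ for $z=\frac{c_1}2H(\tau)-C_\varepsilon\log d$. If $E_n(F)\le\varepsilon$, then (5) gives $n\ge\delta e^z/(d+1)$. This is the first assertion.

For the second assertion we use Lemma 3(b), so that $\mathbb EX=(1-\eta)H(\tau)$. If all $\tau_j$ are small enough, then

$$Z\ge\sum_{j:\,\tau_j>0}M_j\log(c_\eta/\tau_j)\ge(1-\eta)X .$$

We may now take $z=(1-3\eta)H(\tau)-C_{\varepsilon,\eta}\log d$ and rename $\eta$. □

For tensor powers, a network of subexponential size is hardly better than the zero function.

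**Corollary 6** *Let $F=\phi^{\otimes d}$, where $\phi$ is not of the form $ce^{ax}$. There is $\kappa=\kappa(\phi)>0$ such that, for all large $d$, all $n\le e^{\kappa d}$ and all $g\in\mathcal R_n$,*

$$\|F-g\|^2\ge(1-e^{-\kappa d})\|F\|^2 .$$

*For fixed $m$, the same inequality holds in $H^m(\Omega)$, provided that $\phi$ and the summands of $g$ belong to $H^m$.*

*Proof* We have $\rho(\phi)>0$. With the tests from Lemma 3(a), $Z\ge M$, and $M$ is binomial with parameters $d$ and $p=c_1\rho(\phi)^2$. Apply (5) with $z=pd/2$, and bound $\mathbb P(M<pd/2)$ by Hoeffding's inequality.

For $|\alpha|\le m$, the derivative $\partial^\alpha F$ is either zero or a multiple of a product (1) in which at least $d-m$ factors equal $\phi$. Also $\partial^\alpha g\in\mathcal R_n$. Use the zero test for the other factors, argue as before, and sum over $\alpha$. □

*Remark 1* On $\Omega$, the sampling argument of [8, Thm. 8] gives the rate $\|f\|_{B_1^k}/\sqrt n$ for functions $f$ in the Barron space $B_1^k$. Hence, in the situation of Corollary 6, every $f$ with $\|F-f\|\le1/2$ has an exponentially large Barron norm. In contrast, $\|F\|_{H^k(\Omega)}=O(d^{k/2})$ whenever $\phi\in H^k(0,1)$.

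## 4 Orthants and tensor splines

### 4.1 Two constructions

Both constructions keep the typical terms of a product expansion, as in source coding. The first one uses downward closed index sets, which are familiar from sparse polynomial approximation [4].

For each $j$, let $\zeta_{j,0},\zeta_{j,1},\dots$ be distinct complex numbers. Let $W_{j,l}$ be the span of the functions $e^{\zeta_{j,i}x}$ with $i\le l$, and assume that $\operatorname{dist}(\phi_j,W_{j,l})\to0$ as $l\to\infty$. Choose weights $q_j(0)\ge q_j(1)\ge\dots>0$ with finite sum $Q_j$. Let $L_j\ge0$ be independent random integers, and define $Y$, by

$$\mathbb P(L_j>l)=\operatorname{dist}(\phi_j,W_{j,l})^2,\qquad Y_j=-\log q_j(L_j),\qquad Y=\sum_jY_j .$$

**Lemma 7** *For each $z$ there is a linear combination $g$ of at most $e^z\prod_jQ_j$ of the functions $\exp(\sum_j\zeta_{j,l_j}x_j)$ such that $\|F-g\|^2\le\mathbb P(Y>z)$.*

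*Proof* Gram–Schmidt orthogonalization gives orthonormal functions $w_{j,l}\in W_{j,l}$ with $|\langle\phi_j,w_{j,l}\rangle|^2=\mathbb P(L_j=l)$. The set

$$\Lambda=\Big\{l\in\mathbb N_0^d:\ \prod_jq_j(l_j)\ge e^{-z}\Big\}$$

has at most $e^z\prod_jQ_j$ elements, and it is downward closed. Therefore each product $\bigotimes_jw_{j,l_j}$ with $l\in\Lambda$ is a combination of exponentials indexed by $\Lambda$. The projection of $F$ onto the span of these products has the squared error $\mathbb P(L\notin\Lambda)=\mathbb P(Y>z)$. □

The second construction yields networks of the form (2).

**Lemma 8** *Fix $\theta\in[0,1)$, and let $L_j$ be independent with $\mathbb P(L_j=l)=|\hat\phi_j(l+\theta)|^2$ for $l\in\mathbb Z$. Let $q_j\ge0$ be weights on $\mathbb Z$ with finite sums $Q_j$, and put $Y=-\sum_j\log q_j(L_j)$. For all $z$, all $R\ge1$ and every integer $k\ge0$,*

$$E_n^k(F)\le\Big(\mathbb P(Y>z)+\sum_j\mathbb P(|L_j|>R)\Big)^{1/2}+C_k(dR)^{k+1}\Big(\frac{e^z\prod_jQ_j}n\Big)^{1/2}.$$

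*Proof* Expand $F$ in the orthonormal basis $\prod_je^{2\pi i(l_j+\theta)x_j}$. Keep the terms with $\prod_jq_j(l_j)\ge e^{-z}$ and $\max_j|l_j|\le R$, and take the real part. The resulting error is bounded by the first term. By the Cauchy–Schwarz inequality, the retained coefficients have $\ell^1$-norm at most $(e^z\prod_jQ_j)^{1/2}$.

Each retained cosine has the form $\cos(\omega\,b\cdot x+\omega')$ with $\|b\|_1\le1$ and $|\omega|\le CdR$. Multiply its profile by a fixed smooth function that vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,1]$, and call the product $G$. On $\Omega$ the cosine equals

$$\frac1{k!}\int_{-2}^1G^{(k+1)}(c)\,(b\cdot x-c)_+^k\,dc .$$

This is a mixture of neurons bounded by $3^k$, with total mass at most $C_k(dR)^{k+1}$. Drawing $n$ independent neurons from the combined mixture gives the second term. This last step is Maurey's argument, see [1]. □

### 4.2 Orthants

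For $0<t<1$ let $\phi_t=1_{[t,1]}/\sqrt{1-t}$. For a vector $t\in(0,1)^d$, the function $O_t=\bigotimes_j\phi_{t_j}$ is the normalized indicator of the orthant with vertex $t$.

**Lemma 9** *For $0<t<1$ we have $ct\le\rho(\phi_t)^2\le t$. Moreover, $\rho(\phi_t)^2/t\to1$ as $t\to0$.*

*Proof* With $z=a(1-t)/2$, direct integration gives

$$\langle\phi_t,e_a\rangle^2=\frac{\tanh z}z\Big(1-\int_0^te_a^2\Big).$$

The choice $a=0$ gives the upper bound. For $a\le0$ the integral is at least $t$. For $a>0$ it equals

$$e^{-4z}\,\frac{1-e^{-2at}}{1-e^{-2a}}\ge te^{-4z},$$

by concavity. Hence

$$\rho(\phi_t)^2\ge\inf_{z\ge0}\max\Big\{te^{-4z},\,1-\frac{\tanh z}z\Big\}\ge\min\Big\{te^{-4z_0},\,1-\frac{\tanh z_0}{z_0}\Big\}$$

for every $z_0>0$. Take $z_0=1$ for the uniform bound, and arbitrarily small $z_0$ for the limit. □

**Theorem 10** *Fix $0<\varepsilon<1$ and an integer $k\ge0$.*

*(a) Every orthant satisfies*

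$$cH(t)-C_\varepsilon\log d\le\log n_\varepsilon(O_t)\le CH(t)+C_\varepsilon\log d .$$

*If all $t_j\le1/2$, then also $\log n^k_\varepsilon(O_t)\le CH(t)+C_{\varepsilon,k}\log d$.*

*(b) Along every sequence of orthants with $\max_jt_j\to0$ and $H(t)/\log d\to\infty$,*

$$\log n_\varepsilon(O_t)=(1+o(1))H(t),\qquad\log n_\varepsilon^k(O_t)\le(2+o(1))H(t).$$

*Proof* The function $\tau\log(e/\tau)$ is increasing and concave on $[0,1]$. Thus the lower bounds follow from Theorem 5 and Lemma 9.

For the upper bound on $n_\varepsilon$ we consider one coordinate and omit the index $j$. The function $z^{-1}1_{[1/e,1]}(z)$ has bounded variation. By Jackson's theorem it is approximated in $L^2(0,1)$, with squared error at most $C/l$, by a polynomial $P$ of degree less than $l$. The substitution $z=e^{-y}$ gives

$$\int_0^\infty\big|1_{[0,1]}(y)-e^{-y}P(e^{-y})\big|^2dy\le C/l .$$

If $t\le1/2$, we apply this with $y=x/t$ and choose $\zeta_l=-l/t$. If $t>1/2$, we apply it with $y=(1-x)/(1-t)$ and choose $\zeta_l=l/(1-t)$. In both cases the variable $L$ of Lemma 7 satisfies

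$$\mathbb P(L>0)=t,\qquad\mathbb P(L>l)\le Ct/l\quad(l\ge1).$$

Take $q(0)=1$ and $q(l)=t/l^2$ for $l\ge1$. With the index restored, we obtain

$$Q_j\le1+2t_j,\qquad\mathbb EY_j\le t_j\log(1/t_j)+Ct_j,\qquad\mathbb EY_j^2\le Ct_j\log^2(e/t_j).$$

All exponents are real, so the exponentials in Lemma 7 are ridge functions. By (10), for every $\eta>0$,

$$\log n_\varepsilon(O_t)\le(1+\eta)H(t)+C\sum_jt_j+C_{\varepsilon,\eta}\log d. \tag{11}$$

For $n_\varepsilon^k$ we use Lemma 8 with $\theta=0$. If $t_j\le1/2$, then $\mathbb P(L_j\ne0)=t_j$ and

$$\mathbb P(L_j=l)=\frac{\sin^2(\pi lt_j)}{(1-t_j)\pi^2l^2}\le l^{-2}\qquad(l\ne0).$$

Hence $\mathbb P(|L_j|>R)\le C/R$. Take $q_j(0)=1$ and $q_j(l)=\min\{t_j^2,l^{-2}\}$ for $l\ne0$. Then $Y_j=-\log q_j(L_j)$ satisfies

$$Q_j\le1+Ct_j,\qquad\mathbb EY_j\le2t_j\log(1/t_j)+Ct_j,\qquad\mathbb EY_j^2\le Ct_j\log^2(e/t_j).$$

With $R=Cd/\varepsilon^2$, Lemma 8 and (10) give

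$$\log n^k_\varepsilon(O_t)\le(2+\eta)H(t)+C\sum_jt_j+C_{\varepsilon,\eta,k}\log d. \tag{12}$$

Finally, $\sum_jt_j\le H(t)/\log(e/\max_jt_j)$. All the upper bounds therefore follow from (11) and (12). □

In particular, orthants that contain the centre of the cube can be approximated by polynomially many halfspaces if and only if $H(t)=O(\log d)$. The basic case is $t_j=\lambda/d$, where the volume tends to $e^{-\lambda}$. Here we can find the exact order, and no activation function improves on halfspaces by more than a constant factor.

**Theorem 11** *Let $t_j=\lambda/d$ for a fixed $\lambda>0$, and let $\Pi_\lambda$ be a Poisson variable with mean $\lambda$. Suppose that the integer $m\ge1$ satisfies*

$$\mathbb P(\Pi_\lambda>m)<\varepsilon^2<\mathbb P(\Pi_\lambda\ge m).$$

*Then, for every $k\ge0$ and all large $d$,*

$$c_{\lambda,\varepsilon}\,d^m\le n_\varepsilon(O_t)\le n_\varepsilon^k(O_t)\le C_{\lambda,\varepsilon,k}\,d^m .$$

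*Proof* Choose $\eta>0$ and an integer $m'$ such that $\mathbb P(m\le\Pi_{(1-\eta)\lambda}\le m')>\varepsilon^2$. Use the tests from Lemma 3(b). By Lemma 9, the variable $M$ converges in distribution to $\Pi_{(1-\eta)\lambda}$, and $Z\ge M\log(c_\eta d/\lambda)$. For large $d$, inequality (6) gives

$$E_n(O_t)^2\ge\mathbb P(m\le M\le m')-n(m'+1)(c_\eta d/\lambda)^{-m}.$$

This proves the lower bound.

For the upper bound, write $t=\lambda/d$ also for the common threshold, and put $\beta_j=1_{\{x_j<t\}}$. The indicator of the orthant has the orthogonal expansion

$$\prod_j(1-\beta_j)=\sum_{A\subset\{1,\dots,d\}}(1-t)^{d-|A|}\prod_{j\in A}(t-\beta_j).$$

The term indexed by $A$ carries the fraction $t^{|A|}(1-t)^{d-|A|}$ of the squared norm. Let $V$ be the sum of the terms with $|A|\le m$. Its squared relative error tends to $\mathbb P(\Pi_\lambda>m)<\varepsilon^2$. Multiplying out gives

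$$V=\sum_{|B|\le m}c_B\prod_{j\in B}\beta_j,\qquad|c_B|\le(1+t)^d\le e^\lambda .$$

The norm of the indicator tends to $e^{-\lambda/2}>0$. It thus suffices to approximate $V$, to any fixed accuracy, with $O(d^m)$ neurons.

For $1\le r\le m$ consider the space $L^2(\mathbb R_+^r,e^{|y|}dy)$, where $|y|=\sum_iy_i$. The functions $e^{-l\cdot y}$ with $l\in\{1,2,\dots\}^r$ span a dense subspace. Indeed, the substitution $z_i=e^{-y_i}$ reduces this to the density of polynomials in $L^2([0,1]^r)$. Furthermore,

$$e^{-z}=\frac1{k!}\int_0^\infty(c-z)_+^k\,e^{-c}\,dc\qquad(z\ge0).$$

Truncating this integral and passing to Riemann sums gives finite networks whose error on $[0,\infty)$ is at most an arbitrarily small multiple of $e^{-3z/4}$. Since $l\cdot y\ge|y|$, each $e^{-l\cdot y}$ is a limit of networks in the weighted space.

Consequently, for each $\delta>0$ there are networks $\gamma_r$, independent of $d$, such that $w_r=1_{[0,1]^r}-\gamma_r$ has weighted norm at most $\delta$. Put $y=x/t$ and $y_B=(y_j)_{j\in B}$. In $V$, replace each nonempty product $\prod_{j\in B}\beta_j$ by $\gamma_{|B|}(y_B)$. This gives a network $g$ with $O(d^m)$ neurons. By the Cauchy–Schwarz inequality,

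$$|V-g|^2\le e^{2\lambda}\sum_{1\le|B|\le m}w_{|B|}(y_B)^2\,e^{|y_B|}\prod_{j=1}^d(1+e^{-y_j}).$$

Bound the factors with $j\in B$ by $2$, and integrate over $\Omega$. This yields

$$\|V-g\|^2\le e^{2\lambda}\delta^2(1+t)^d\sum_B(2t)^{|B|}\le e^{5\lambda}\delta^2,$$

which completes the proof. □

### 4.3 Tensor B-splines

Let $\varphi$ be a real, compactly supported function of bounded variation with $\|\varphi\|_{L^2(\mathbb R)}=1$, for example a normalized B-spline of any degree. Fix $0<x_0\le1/2$ and put

$$\varphi_h(x)=h^{-1/2}\varphi\Big(\frac{x-x_0}h\Big),\qquad F_h=\varphi_h^{\otimes d}.$$

We take $h$ so small that the support of $\varphi_h$ lies in $(0,1)$, and denote its distance from $\{0,1\}$ by $a_h$. Note that $a_h\to x_0$ as $h\to0$.

**Theorem 12** *For every $0<\varepsilon<1$ and every $k\ge0$,*

$$\frac{a_h\,e^{S(\varphi)}}h\le\liminf_{d\to\infty}n_\varepsilon(F_h)^{1/d}\le\limsup_{d\to\infty}n^k_\varepsilon(F_h)^{1/d}\le\frac{e^{S(\varphi)}}h. \tag{13}$$

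*The lower bound is asymptotically sharp:*

$$\limsup_{d\to\infty}n_\varepsilon(F_h)^{1/d}\le(1+o(1))\,\frac{x_0\,e^{S(\varphi)}}h\qquad\text{as }h\to0. \tag{14}$$

*Proof* By scaling, $S(\varphi_h)=S(\varphi)+\log(1/h)$. Use the test from Lemma 4 in each coordinate. The law of large numbers gives $\mathbb P(Z\ge S'd)\to1$, and (5) yields the lower bound in (13).

The entropy of the distribution $(|\hat\varphi_h(l+\theta)|^2)_{l\in\mathbb Z}$, averaged over $\theta\in[0,1)$, equals $S(\varphi_h)$. Choose $\theta$ for which it is at most $S(\varphi_h)$. Apply Lemma 8 with these probabilities as weights, with $R=d^2$ and with $z=(S(\varphi_h)+\eta)d$. Since $\mathbb P(|L_j|>R)=O(1/R)$, the first term in that lemma tends to zero. Letting $\eta\to0$ gives the upper bound in (13).

We turn to (14), where constants may depend on $\varphi$. The idea is to periodize $\varphi_h$ with a period just above $x_0$. The copies on the left then lie outside $[0,1]$, and those on the right can be damped.

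Fix $b>x_0$, $\eta>0$ and $\omega>0$, and let $h$ be small. We use the exponents $\zeta=-\omega+2\pi i\xi$ with the weights

$$\frac hb|\hat\varphi(h\xi)|^2\quad\text{for }\xi\in b^{-1}\mathbb Z,\qquad\eta h\min\{1,(h\xi)^{-2}\}\quad\text{for }\xi\in\mathbb Z .$$

We add the weights of coinciding exponents, discard zero weights, and order the rest decreasingly. By Parseval's identity the first family has total weight $1$, so $Q\le1+C\eta$. Let $Y_1$ be the variable of Lemma 7 for one coordinate. Then

$$\Delta_h(y):=\mathbb P\big(Y_1-\log(1/h)>y\big)$$

is the squared distance from $\varphi_h$ to the span of the exponentials with weight at least $he^{-y}$. We estimate it in two ways.

First, the Fourier coefficients of $e^{\omega x}\varphi_h$ on $[0,1]$ are bounded by $Ce^\omega h^{-1/2}/|l|$. If $\eta e^y\ge1$, the second family provides all integer frequencies with $|hl|\le(\eta e^y)^{1/2}$. Hence

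$$\Delta_h(y)\le Ce^{2\omega}(\eta e^y)^{-1/2}. \tag{15}$$

For $\eta e^y<1$ this bound is trivial. It also verifies the convergence assumption of Lemma 7.

Second, let $U=\{\xi:\ |\hat\varphi(\xi)|^2>be^{-y}\}$, and let $w$ be a Schwartz function with $\hat w\in C_c^\infty(U)$. By Poisson summation, the function

$$e^{-\omega(x-x_0)}\sum_{\nu\in\mathbb Z}h^{-1/2}\,w\Big(\frac{x-x_0-\nu b}h\Big)$$

belongs to the span under consideration. As $h\to0$, its summands concentrate at the distinct points $x_0+\nu b$. For $\nu<0$ these points lie outside $[0,1]$. Therefore

$$\limsup_{h\to0}\Delta_h(y)\le\|\varphi-w\|^2+\delta_\omega\|w\|^2,\qquad\delta_\omega:=\sum_{\nu\ge1}e^{-2\omega b\nu}.$$

Letting $\hat w$ tend to $\hat\varphi1_U$ in $L^2(\mathbb R)$, we obtain

$$\limsup_{h\to0}\Delta_h(y)\le\mathbb P(Y_*\ge y)+\delta_\omega. \tag{16}$$

Here $Y_*=\log(b/|\hat\varphi(\xi)|^2)$, where $\xi$ has the density $|\hat\varphi|^2$. This variable has the mean $S(\varphi)+\log b$, and it is bounded below by some number $y_0$.

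We have $\mathbb EY_1-\log(1/h)\le y_0+\int_{y_0}^\infty\Delta_h(y)\,dy$. Since (15) is an integrable majorant, Fatou's lemma and (16) give

$$\limsup_{h\to0}\Big(\mathbb EY_1-\log\frac1h\Big)\le S(\varphi)+\log b+\int_{y_0}^\infty\min\big\{\delta_\omega,\ Ce^{2\omega}(\eta e^y)^{-1/2}\big\}\,dy .$$

For fixed $b$ and $\eta$, the last integral is $O(\omega e^{-2\omega b})$ as $\omega\to\infty$.

For fixed $h$, Lemma 7 and the law of large numbers provide approximations $g$ with error tending to zero and with at most $\exp\big(d(\mathbb EY_1+\log Q+o(1))\big)$ terms. Each term is a plane wave multiplied by the common factor $e^{-\omega\Sigma}$, where $\Sigma=\sum_jx_j\in[0,d]$.

Replace this factor by its Taylor polynomial of degree $K=\lceil8\omega d\rceil$. In that polynomial, replace $\Sigma$ by $(e^{i\sigma\Sigma}-1)/(i\sigma)$ with sufficiently small $\sigma>0$. These changes multiply $g$ by a function that tends uniformly to $1$. The result is a sum of plane waves with at most $K+1$ times as many terms. The real part of each term is one ridge function. Thus

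$$\limsup_{d\to\infty}\frac1d\log n_\varepsilon(F_h)\le\mathbb EY_1+\log(1+C\eta).$$

Now let $h\to0$, then $\omega\to\infty$, and finally $\eta\to0$ and $b\downarrow x_0$. This proves (14). □

## 5 Examples

*Example 1* Corollary 6 applies to the truncated powers $\prod_j(x_j-t)_+^r$ with $0<t<1$, to the Gaussian $e^{-|x|^2}$, and to the first Dirichlet eigenfunction $\prod_j\sin(\pi x_j)$ of the cube. For each of them, every sequence of two-layer networks of subexponential width has relative error at least $1-o(1)$.

*Example 2* The checkerboard $\prod_j\operatorname{sign}(x_j-\frac12)$ is a tensor spline with values $\pm1$, so its relative and absolute errors agree. It is a function of $\sum_j1_{\{x_j\ge1/2\}}$, and so two hidden layers with $O(d)$ threshold units represent it exactly. On the vertices of the cube it is a single ridge function. On the solid cube, by Corollary 6, even $e^{\kappa d}$ ridge functions leave an error of $1-o(1)$.

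*Example 3* Let $t_j=(\log2)/d$, so that the orthant fills half of the cube in the limit. For $m=1,2,3,4$, the probabilities $\mathbb P(\Pi_{\log2}\ge m)$ are approximately $0.5$, $0.153$, $0.033$ and $0.006$. By Theorem 11, the numbers of halfspaces needed for the relative errors $0.5$, $0.25$ and $0.1$ have the exact orders $d$, $d^2$ and $d^3$.

*Example 4* For $\varphi=1_{[-1/2,1/2]}$ we have $\hat\varphi(\xi)=\sin(\pi\xi)/(\pi\xi)$. Let $\gamma$ be Euler's constant. The identities

$$\sum_l|\hat\varphi(\xi+l)|^2=1,\qquad\int_0^1\log\sin^2(\pi\xi)\,d\xi=-2\log2,$$

$$\int_0^\infty\frac{\sin^2x}{x^2}\log x\,dx=\frac\pi2(1-\gamma-\log2)$$

give $S(\varphi)=2-2\gamma$. By Theorem 12, for a small cube of side $h$ at the centre of $\Omega$, the number of ridge functions grows exponentially with the base $(1+o(1))\,e^{2-2\gamma}/(2h)\approx1.165/h$.

## 6 Concluding remarks

The cost of approximating an orthant in high dimension is governed by the entropy $H(t)$. For equal thresholds and fixed volume, truncating the orthogonal expansion of the indicator is optimal up to a constant factor, even among sums of arbitrary ridge functions. A single interior B-spline needs, up to a factor $C^d$ independent of $h$, as many neurons as the whole tensor spline space has dimensions. Hence approximation results for tensor splines cannot be transferred to two-layer networks at polynomial cost by emulating the basis functions.

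Two questions remain open. For a fixed threshold such as $t_j=1/2$, or for a fixed mesh size, we have determined the exponential rate only up to constants. Also, the sharp constants in Theorem 10(b) and in (14) are attained with exponential and cosine activation functions, without control of the coefficients. For a fixed $\mathrm{ReLU}^k$ activation, our bounds leave a factor $2$ in the exponent for orthants and a factor $1/x_0$ in the base for B-splines. We do not know whether these factors can be removed.

## References

1. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory **39**(3), 930–945 (1993)
2. Bennett, C.H., Bernstein, H.J., Popescu, S., Schumacher, B.: Concentrating partial entanglement by local operations. Phys. Rev. A **53**, 2046–2052 (1996)
3. Berezin, F.A.: Covariant and contravariant symbols of operators. Math. USSR Izv. **6**, 1117–1151 (1972)
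4. Cohen, A., DeVore, R.: Approximation of high-dimensional parametric PDEs. Acta Numer. **24**, 1–159 (2015)
5. Daniely, A.: Depth separation for neural networks. In: Conference on Learning Theory, pp. 690–696 (2017)
6. Eldan, R., Shamir, O.: The power of depth for feedforward neural networks. In: Conference on Learning Theory, pp. 907–940 (2016)
7. Janzamin, M., Sedghi, H., Anandkumar, A.: Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473 (2015)
8. Li, Y., Lu, S., Mathé, P., Pereverzev, S.V.: Two-layer networks with the $\mathrm{ReLU}^k$ activation function: Barron spaces and derivative approximation. Numer. Math. **156**, 319–344 (2024)
9. Lin, H.W., Tegmark, M., Rolnick, D.: Why does deep and cheap learning work so well? J. Stat. Phys. **168**, 1223–1247 (2017)
10. Maiorov, V.E.: On best approximation by ridge functions. J. Approx. Theory **99**, 68–94 (1999)
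11. Nisan, N., Wigderson, A.: Lower bounds on arithmetic circuits via partial derivatives. Comput. Complexity **6**, 217–234 (1997)
12. Oskolkov, K.I.: Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. Proc. Steklov Inst. Math. **219**, 265–280 (1997)
13. Safran, I., Reichman, D., Valiant, P.: How many neurons does it take to approximate the maximum? arXiv:2307.09212 (2023)
14. Venturi, L., Jelassi, S., Ozuch, T., Bruna, J.: Depth separation beyond radial functions. J. Mach. Learn. Res. **23**(122), 1–56 (2022)
15. Depth separation and sharp approximation bounds under product distributions. Preprint, arXiv:2612.41251
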